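# Lifted Algorithms for Nearly Symmetric Weighted First-Order Model Sampling, with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted first-order model sampling asks for a random model of a sentence over $n$ elements, drawn in proportion to its weight. Wang, Pu, Wang and Kuželka solved this problem in polynomial time for two-variable logic with counting quantifiers ($\mathbf C^2$) and cardinality constraints, provided that all ground atoms of a predicate have equal weight. How far can this symmetry be relaxed? We give every ground atom its own positive rational weight and require only that the weights of each binary predicate agree within a factor $e^{\delta}$. Let
$$\delta^*(n)=\frac1n\sqrt{\frac{\log n}{\log\log n}}.$$
For every fixed $\mathbf C^2$ sentence with cardinality constraints, we construct an exact sampler that runs in expected polynomial time when $\delta=O(\delta^*)$. We also give one universal two-variable sentence that has no polynomial-time sampler, even an approximate one, when $\delta=\omega(\delta^*)$. This lower bound assumes a randomized form of $\mathrm{FPT}\ne\mathrm W[1]$: no single exponent suffices for $k$-Clique for all $k$. Exact counting, in contrast, is NP-hard already for $\delta=2^{-n}$.

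## 1. Introduction

Weighted first-order model counting (WFOMC) computes the total weight of the models of a sentence over a finite domain. Weighted first-order model sampling (WFOMS) draws one model with probability proportional to its weight. For a fixed $\mathbf C^2$ sentence with cardinality constraints, both take polynomial time in the domain size. Kuželka [2] proved this for counting and Wang et al. [1] for sampling.

These algorithms need *symmetric* weights, which make domain elements interchangeable. Consider 2-colored graphs, the first sampling example of [1]. With each edge directed from its red end to its black end, they are the models of
$$\Gamma_0=\forall x\forall y:\ E(x,y)\Rightarrow \big(Red(x)\wedge\neg Red(y)\big).$$
Suppose that the atoms $E(a,b)$ have slightly different weights, all within a factor $e^\delta$ of each other. Now no two elements need be interchangeable. How large can $\delta$ be before sampling becomes intractable?

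Existing tools give partial answers. Rejection sampling from the sampler of [1] handles $\delta=O(\log n/n^2)$. For sentences that encode an Ising model, the algorithm of Koehler, Lee and Risteski [4] gives approximate samples in polynomial time for $\delta=O(1/n)$. The method of [1] itself relies on exact counts, and these become NP-hard under exponentially small perturbations (Proposition 1).

Our main contribution determines the tolerable asymmetry up to a constant factor, under a complexity assumption.

- **Theorem 1.** Every fixed $\mathbf C^2$ sentence with cardinality constraints can be sampled exactly, in expected polynomial time, for $\delta=O(\delta^*)$. The positive weights of unary atoms are unrestricted.
- **Theorem 2.** Under the Clique hypothesis of Section 5, $\Gamma_0$ cannot be sampled within total variation distance $1/2$ in polynomial time for $\delta=\omega(\delta^*)$. This holds even if all unary weights are $1$.

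Informally, the threshold arises as follows. With $\lambda=\delta n$, the perturbation acts strongly in only $O(\lambda^2)$ directions. Our algorithm pays a polylogarithmic factor for each direction. Our reduction stores one of polylogarithmically many symbols in each direction. Both lead to the quantity $(\log n)^{\Theta(\lambda^2)}$, which is polynomial exactly when $\delta=O(\delta^*)$.

Sections 2 and 3 set up the problem. Sections 4 and 5 prove the two theorems. Section 6 reviews related work, and Section 7 concludes. Four technical lemmas are proved in Appendix A.

## 2. Preliminaries

### 2.1. First-order Logic

Sentences are function-free, predicates are unary or binary, and the domain is $[n]$ with $n\ge3$. Cardinality constraints $\Upsilon$ are a Boolean combination of comparisons between a number $|P|$ of true atoms and an input integer.

We use the normal form of [1, Section 6]:
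$$\forall x\forall y:\varphi(x,y)\ \wedge\ \bigwedge_j\forall x:\big(A_j(x)\Leftrightarrow\exists_{=k_j}y:R_j(x,y)\big),$$
where $\varphi$ is quantifier-free. It is obtained by naming subformulas, so every model of the original sentence has exactly one expansion. The new atoms get weight $1$.

### 2.2. Types and Tables

The *1-type* of an element $a$ lists the truth values of the atoms that mention only $a$. For $a\neq b$, the *2-table* $\pi_{ab}$ lists those of the atoms $R(a,b)$ and $R(b,a)$.

Let $\bar k=\max_j k_j$, and let $d_j(a)$ count the $b\ne a$ with $R_j(a,b)$. The *cell type* $\eta_a$ consists of the 1-type of $a$ and the truncated degrees $\min(d_j(a),\bar k+1)$. Number the cell types $1,\dots,p$.

The *profile* $(c,g)$ of a structure records:

- the number $c_i$ of elements of cell type $i$;
- the number $g_{ij\pi}$ of ordered pairs of distinct elements with cell types $(i,j)$ and 2-table $\pi$.

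There are polynomially many profiles. The profile determines whether a structure satisfies the normal form and $\Upsilon$.

### 2.3. Notations

Logarithms are natural. For vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Implicit constants in the upper bound depend only on the sentence.

## 3. Nearly Symmetric Weighted First-Order Model Sampling

**Definition 1.** A *weighting* $w$ assigns a positive rational to every ground atom. It is *$\delta$-symmetric* if $w(R(a,b))\le e^\delta\, w(R(a',b'))$ for every binary predicate $R$ and all $a\ne b$, $a'\ne b'$. The weight $w(\mathcal A)$ of a structure is the product of the weights of its true atoms. The WFOMS problem is to draw a model with probability proportional to its weight, or to report that there is none.

Positive weights on negative literals can be divided out, so we omit them. Let $L\ge n$ be the input length, and let $\lambda=\max(2,\lceil\delta n\rceil)$. We call a quantity *moderate* if it is at most $\lambda^{O(\lambda^2)}L^{O(1)}$.

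Moderate quantities are polynomial in $L$ when $\delta=O(\delta^*)$. Since $(\log L)^r\le r!\,L$, the quantity $(\lambda\log L)^{O(\lambda^2)}$ is moderate.

**Proposition 1.** *Computing the total weight of the models of $\Gamma_0$ under $2^{-n}$-symmetric weightings is NP-hard under Turing reductions.*

*Proof.* Given a graph on $[n]$, let $w(E(a,b))=1+2t$ for adjacent $a,b$, and let all other weights be $1$. The total weight is
$$\sum_{S\subseteq[n]}2^{|S|(n-|S|)}(1+t)^{\mathrm{cut}(S)}.$$
Its degree in $t$ is the size of a maximum cut. Interpolate it from $n^2+1$ values of $t$ in $[0,2^{-n-1}]$. ∎

## 4. $\mathbf C^2$ is Sampling Liftable up to Asymmetry $O(\delta^*)$

**Theorem 1.** *Fix a $\mathbf C^2$ sentence $\Gamma$. Given $n$, cardinality constraints $\Upsilon$ and a $\delta$-symmetric weighting, the WFOMS problem for $\Gamma\wedge\Upsilon$ can be solved exactly, using fair random bits, in expected time $\lambda^{O(\lambda^2)}L^{O(1)}$. This is polynomial when $\delta=O(\delta^*)$.*

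We arrange the models as the leaves of a tree. A path from the root chooses a satisfying profile, then the cell types $\eta_1,\dots,\eta_n$, and then the 2-tables of the pairs $a<b$ in lexicographic order. Let $Z(v)$ be the total weight of the models below a node $v$. We first estimate every $Z(v)$ within a moderate factor, and then turn these estimates into an exact sampler.

To separate the symmetric part of the weight, put
$$\theta_{ab}(\pi)=\sum_{R:\,R(x,y)\in\pi}\log\frac{w(R(a,b))}{w(R(1,2))},\qquad H(\mathcal A)=\sum_{a\ne b}\theta_{ab}(\pi_{ab}).$$
Then $|\theta_{ab}(\pi)|\le\vartheta$ for some $\vartheta=O(\lambda/n)$, and
$$w(\mathcal A)=W(g)\exp\Big(\sum_a h_{a,\eta_a}+H(\mathcal A)\Big).\tag{1}$$
Here $W(g)$ is a product of powers of the weights $w(R(1,2))$, and $h_{a,i}$ is the log-weight of the 1-type of $i$ at $a$.

### 4.1. Estimates for 2-tables

In this subsection, $v$ is a node at which all cell types have been chosen. Let $\Omega_v$ be the set of models below it.

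**Lemma 1.** *The number $|\Omega_v|$ is computable in polynomial time. If no 2-table has been chosen, it depends only on the profile.*

*Proof.* We apply the domain recursion of [1], in the pair-by-pair form of [3]. There is a current element $a$ such that the assigned pairs are all pairs meeting $[a-1]$, together with some pairs $(a,b)$. If an element of $[a-1]$ has the wrong truncated degrees, the count is zero.

Otherwise, label each $b\ge a$ by its prescribed cell type and its truncated degrees so far. For $b>a$, also record whether $(a,b)$ is assigned. A label-preserving bijection that respects the current element maps completions to completions. Hence the count depends only on the label of $a$, the number of elements with each label, and the unused part of $g$.

There are polynomially many such summaries. Assigning one more pair expresses each count as a sum of $O(1)$ others. ∎

A *block* is the set of unassigned ordered pairs with given cell types $(i,j)$. Define
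$$\bar H_v=\sum_{e\text{ assigned}}\theta_e(\pi_e)+\sum_{B}\frac1{|B|}\sum_{e,f\in B}\theta_e(\pi_f),$$
where $e,f$ are ordered pairs and $B$ ranges over the nonempty blocks. The node determines the multiset of 2-tables in each block. So $\bar H_v$ is the same for all models in $\Omega_v$, and it is easy to compute.

**Lemma 2.** *If $\Omega_v\neq\emptyset$, then*
$$\Big|\log\Big(\frac1{|\Omega_v|}\sum_{\mathcal A\in\Omega_v}e^{H(\mathcal A)}\Big)-\bar H_v\Big|=O(\lambda^2).$$

*Proof.* We use exchangeable pairs, in the spirit of Chatterjee [7]. For $e,f$ in one block, let $\mathcal A^{ef}$ be $\mathcal A$ with the 2-tables of $e$ and $f$ exchanged. This is an involution, and it changes $H$ by at most $8\vartheta$. Put
$$D_{ef}=\theta_e(\pi_e)+\theta_f(\pi_f)-\theta_e(\pi_f)-\theta_f(\pi_e).$$
Then $|D_{ef}|\le4\vartheta$, the exchange negates $D_{ef}$, and
$$H-\bar H_v=\sum_B\frac1{2|B|}\sum_{e,f\in B}D_{ef}.\tag{2}$$

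*Exchanges that leave $\Omega_v$.* Call both $(a,b)$ and $(b,a)$ *critical* if $R_j(a,b)$ holds for some $j$ with $d_j(a)\le\bar k+2$. Every structure has $O(n)$ critical pairs.

Suppose that neither $e$ nor $f$ is critical. An element that loses an $R_j$-successor in the exchange had at least $\bar k+3$ of them and loses at most two. An element that gains one has the same cell type as the donor, so it already had at least $\bar k+1$. All cell types and the profile are therefore preserved, and $\mathcal A^{ef}\in\Omega_v$.

So each term of (2) with $\mathcal A^{ef}\notin\Omega_v$ involves a critical pair. These terms total $O(n\vartheta)$ in absolute value.

*Exchanges within $\Omega_v$.* For $t\in[0,1]$, let $\mu_t\propto e^{tH}$ on $\Omega_v$. If both $\mathcal A$ and $\mathcal A^{ef}$ lie in $\Omega_v$, then
$$|\mu_t(\mathcal A)-\mu_t(\mathcal A^{ef})|\le4\vartheta\,\big(\mu_t(\mathcal A)+\mu_t(\mathcal A^{ef})\big).$$
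Pairing $\mathcal A$ with $\mathcal A^{ef}$ gives $\big|\mathbb E_{\mu_t}\big[D_{ef}\mathbf 1\{\mathcal A^{ef}\in\Omega_v\}\big]\big|\le16\vartheta^2$.

Together, these bounds give $|\mathbb E_{\mu_t}H-\bar H_v|=O(n\vartheta+n^2\vartheta^2)=O(\lambda^2)$. The logarithm in the statement equals $\int_0^1\mathbb E_{\mu_t}H\,dt$. ∎

By (1), the two lemmas estimate $Z(v)$ within a factor $e^{O(\lambda^2)}$.

### 4.2. Estimates for Cell Types

Encode an assignment of cell types by $x\in\{0,1\}^{n\times p}$, viewed as a vector. Let $\mathcal X_c$ be the set of such $x$ with row sums $1$ and column sums $c$. Before any 2-table is chosen,
$$\bar H=\sum_{a\ne b}\sum_{i,j}x_{ai}x_{bj}\,\frac{\sum_\pi g_{ij\pi}\theta_{ab}(\pi)}{\sum_\pi g_{ij\pi}},$$
with $0/0$ read as $0$. This is a quadratic form with coefficients $O(\lambda/n)$. Fixing some cell types leaves a form of the same kind on fewer elements, plus linear and constant terms.

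By (1) and Lemmas 1 and 2, the next proposition therefore handles all remaining non-root nodes, after $\lambda$ is scaled by a constant.

**Proposition 2.** *Fix $p$. Let $J$ be symmetric with entries at most $\lambda/n$ in absolute value, and let $n,\|h\|_\infty\le L^{O(1)}$. Then*
$$Z=\sum_{x\in\mathcal X_c}\exp\big(h\cdot x+\tfrac12x^\top Jx\big)$$
*can be estimated deterministically within a moderate factor in moderate time.*

Discard the columns with $c_i=0$. Write $J=A+UU^\top$, where $UU^\top$ is the spectral part with eigenvalues above $1/8$. Changing the entries of $J$ by $n^{-3}$ changes $Z$ by a bounded factor, so a numerical decomposition suffices.

We have $\|J\|_F\le p\lambda$, and the rows of $J$ have norm at most $\lambda\sqrt{p/n}$. Expanding in eigenvectors gives the following facts.

- $U$ has $r=O(\lambda^2)$ columns, and $A\preceq I/8$.
- The rows of $A$ and of $U$ have norm $O(\lambda/\sqrt n)$. For $U$, use $s\le8s^2$ for each eigenvalue $s>1/8$.
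- The entries of $A=J-UU^\top$ are $O(\lambda^2/n)$.

Let $\mathcal M$ be the polytope of nonnegative matrices with row sums $1$ and column sums $c$. It is the convex hull of $\mathcal X_c$. With $\mathrm{Ent}(m)=-\sum m_{ai}\log m_{ai}$, define
$$Z_A(f)=\sum_{x\in\mathcal X_c}e^{f\cdot x+x^\top Ax/2},\qquad \Psi(f)=\max_{m\in\mathcal M}\Big(f\cdot m+\tfrac12m^\top Am+\mathrm{Ent}(m)\Big).$$
The objective is strictly concave, since its Hessian is at most $A-I$. So $\Psi$ can be evaluated by the ellipsoid method in time polynomial in $L$ and the number of bits required. The maximizer is strictly positive, because the entropy has infinite slope at zero.

The next three lemmas are proved in Appendix A.

**Lemma 3.** *For every real $f$, $|\log Z_A(f)-\Psi(f)|=O(\lambda^2+\log n)$.*

**Lemma 4.** *There is $\rho=\Omega(\lambda^{-2})$ such that, for every real $f$, the map $v\mapsto\Psi(f+v)-\Psi(f)$ extends holomorphically to complex $v$ with $\|v\|_\infty<\rho$. The extension has modulus at most $n$.*

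**Lemma 5.** *Let $P$ be a rational polynomial in $r$ variables, of degree at most $d$, whose coefficients have absolute sum at most $2^d$. Suppose that $|P|\le M$ on $[-2,2]^r$ and $M+3r+2\le2^d$. Put $D=2d+2$. Then*
$$\mathcal I=\int_{[-2,2]^r}\exp\Big(P(\zeta)-\sum_i\zeta_i^D\Big)\,d\zeta$$
*can be computed within a factor $2$ in time polynomial in $D^r$, $M$ and the length of $P$.*

*Proof of Proposition 2.* If $r=0$, Lemma 3 suffices. Otherwise we apply the Hubbard–Stratonovich transform, as in [4]:
$$Z=(2\pi)^{-r/2}\int_{\mathbb R^r}e^{-|z|^2/2}Z_A(h+Uz)\,dz.$$
The integrand is a positive combination of unit Gaussians centered at the points $U^\top x$, and $|U^\top x|\le\sqrt{p\lambda n}$. At least $3/4$ of its mass thus lies in $[-R,R]^r$, where $R=\sqrt{p\lambda n}+2\sqrt r$. Since $r\le pn$, we have $R=O(\sqrt{\lambda n})$. Put
$$\Phi(\zeta)=\Psi(h+RU\zeta)-\Psi(h)-\tfrac12R^2\sum_i\zeta_i^2.$$

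We have $\|RU\zeta\|_\infty=O(\lambda^{5/2})\|\zeta\|_\infty$. The local extensions from Lemma 4 agree on overlaps, because they agree at real points. Hence $\Phi$ is holomorphic and bounded by $M_0=O(n\lambda^3)$ within maximum-norm distance $\Omega(\lambda^{-5})$ of $[-2,2]^r$.

Interpolate $\Phi$ at the tensor Chebyshev points of this cube, with degree $d_0$ in each variable. In one variable, suppose that a function is holomorphic and bounded by $M_0$ in the Bernstein ellipse of parameter $\beta$. Then its interpolation error is at most $4M_0\beta^{-d_0}/(\beta-1)$, and the interpolation operator has norm at most $d_0+1$ [8, Theorems 8.2 and 15.2]. Here $\beta=1+\Omega(\lambda^{-5})$. Telescoping over the variables bounds the total error by
$$r(d_0+1)^{r}\cdot\frac{4M_0\,\beta^{-d_0}}{\beta-1}.$$
This is below $1/2$ for some $d_0=O(\lambda^8\log L)$.

So $(d_0+1)^r$ evaluations of $\Psi$ give a rational polynomial $P$ with $|P-\Phi|\le1$ on the cube. Its coefficients have absolute sum at most $(M_0+1)2^{O(rd_0)}$. Lemma 5 applies with $D=(\lambda\log L)^{O(1)}$ and takes moderate time.

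The factor $\exp(-\sum\zeta_i^D)$ is at most $1$ everywhere and at least $e^{-r}$ on $[-1,1]^r$. By Lemma 3, $e^{\Psi(h)}(R/\sqrt{2\pi})^r\,\mathcal I$ is within a factor $e^{O(\lambda^2)}n^{O(1)}$ of $Z$. ∎

### 4.3. Sampling Algorithm

We combine the tree walk of Sinclair and Jerrum [5] with the correction step of Göbel et al. [6].

*Proof of Theorem 1.* Lemma 1 tells us which nodes have a model below them, and we ignore all others. The tree has depth $\ell\le n^2$, polynomial branching and $2^{O(n^2)}$ nodes. For a moderate $Q$, we can compute rational estimates with $Z(v)/Q\le\hat Z(v)\le QZ(v)$. At leaves we use the exact weights.

Give the edge from $v$ to its parent the weight $\hat Z(v)$, and consider the lazy random walk on this weighted tree. Its stationary distribution, conditioned on the leaves, is the target distribution $\mu$. The leaves have stationary mass at least $1/(2\ell Q)$.

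The weighted degrees in the subtree of a non-root node $v$ sum to at most $2\ell QZ(v)\le2\ell Q^2\hat Z(v)$. Given a cut, apply this bound to the top node of each component of the side that avoids the root. It shows that the conductance is at least $1/(4\ell Q^2)$. The logarithm of the inverse of the least stationary probability is moderate.

Let $\varepsilon=2^{-Cn^2}$ for a constant $C$. By Cheeger's inequality, a moderate number of steps from the root brings every probability within a factor $1\pm\varepsilon/3$ of its stationary value. Repeat such walks until one ends at a leaf. This takes moderate expected time, and the output law $\mu'$ satisfies $\mu'\le(1+\varepsilon)\mu$. Consequently
$$\mu=(1-\varepsilon)\mu'+\varepsilon\mu''$$
for some probability distribution $\mu''$. The sampler is as follows.

1. With probability $1-\varepsilon$, output a sample of $\mu'$.
2. Otherwise, build the whole tree, compute $\mu$ and $\mu'$ in rational arithmetic, and sample from $\mu''$.

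Step 2 costs $2^{O(n^2)}$ times a moderate quantity, with an exponent independent of $C$. For large $C$ its expected cost is moderate. All random choices have rational probabilities, so fair bits simulate them exactly with polynomial expected overhead. ∎

## 5. Larger Asymmetry is Hard

**Clique hypothesis.** There is no constant $c$ such that, for every fixed $k$, some bounded-error randomized algorithm decides $k$-Clique on $N$-vertex graphs in time $O(N^c)$.

This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$ in which the algorithm may depend on $k$.

**Theorem 2.** *Assume the Clique hypothesis, and let $\delta(n)/\delta^*(n)\to\infty$. No algorithm running in expected polynomial time samples the models of $\Gamma_0$ within total variation distance $1/2$ for all $\delta(n)$-symmetric weightings. This holds even if all unary weights equal $1$.*

The reduction calls the sampler twice. The first model has many nearly optimal states, related by rotations, and the first sample locates one of them. The second model adds a small penalty that favors the rotations encoding a clique.

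### 5.1. Ising Models as 2-colored Graphs

An Ising distribution on spins $\sigma_a\in\{\pm1\}$ is proportional to $\exp(\sum_{a<b}J_{ab}\sigma_a\sigma_b+\sum_ah_a\sigma_a)$.

**Lemma 6.** *Let $\mu$ be an Ising distribution on $n/2$ spins with $|J_{ab}|\le\lambda/n$ and $|h_a|\le\lambda$, where $1\le\lambda=o(n)$ and $n$ is large. In polynomial time one can construct an $O(\lambda/n)$-symmetric weighting for $\Gamma_0$, with unary weights $1$, under which the law of the colors of the first $n/2$ elements is pointwise at most $n\mu$.*

*Proof.* Add an independent copy of the model with negated fields, so that $\sum_ah_a=0$. The total spin of this doubled model is the difference of two independent, identically distributed variables with at most $n/2+1$ values. It is therefore zero with probability at least $1/(n/2+1)$.

Read $\sigma_a=1$ as red, and set
$$1+w(E(a,b))=2\exp\big(-2J_{ab}+2(h_a-h_b)/n\big).$$
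These weights are $e^{O(\lambda/n)}$. A coloring has total weight $\prod_{a\text{ red},\,b\text{ black}}(1+w(E(a,b)))$. Up to a constant factor, this is its probability in the doubled model times $2^{-(\sum_a\sigma_a)^2/4}$. So the law of the coloring is at most $n/2+1$ times the doubled law.

Rounding the weights to relative error $n^{-3}$ changes probabilities by a factor $1+o(1)$. ∎

### 5.2. Hidden Spins

Fix $k$ and a graph on $N$ vertices, with $N$ large in terms of $k$. All exponents in $N^{O(1)}$ below are absolute constants. Put
$$K=\lceil(\log N)^{1/10}\rceil,\quad d=K^3,\quad t=\lceil\log N/\log K\rceil,\quad r=100kt,$$
and let $\omega=e^{2\pi\mathrm i/K}$.

Take $M$ *visible* spins, where $M=N^{\Theta(1)}$ is a multiple of $rK$ fixed below. Split them into $r$ equal blocks, and split each block into $K$ equal classes. If spin $a$ lies in class $j(a)\in\mathbb Z_K$, define
$$X_i=\frac rM\sum_{a\in\text{block }i}\sigma_a\omega^{j(a)}.$$
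We call $X=(X_1,\dots,X_r)$ the *state*. It satisfies $|X_i|\le1$, and there are at most $(M+1)^{rK}$ states. A *rotation* multiplies each $X_i$ by its own power of $\omega$. Rotations preserve the number of spin configurations in a state.

Let $\psi=\log\cosh$. A *unit* is a function
$$X\mapsto\psi\Big(h+r^{-1/2}\,\mathrm{Re}\sum_i\xi_iX_i\Big),\qquad|\xi_i|\le20,\quad|h|\le\sqrt r+1.$$
Its values lie in $[0,O(\sqrt r)]$. To add a unit to the log-weight of the visible spins, up to a constant, we attach one hidden spin and sum it out. That spin has field $h$ and couplings of size at most $20\sqrt r/M$.

Units can approximate oscillating functions. The next lemma is proved in Appendix A.

**Lemma 7.** *Let $s,u_0\ge1$, $0<\epsilon<1/2$ and $\phi\in\mathbb R$. There are reals $c_0,\dots,c_q$ and $h_1,\dots,h_q\in[-u_0-1,u_0+1]$ such that*
$$\Big|\cos(su+\phi)-c_0-\sum_{i=1}^qc_i\psi(u+h_i)\Big|\le\epsilon\qquad\text{for }|u|\le u_0.$$
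*The number $q$, the sum $\sum_{i\ge1}|c_i|$ and the time to compute the list are $(u_0e^s/\epsilon)^{O(1)}$.*

View each $X_i$ as a point of $\mathbb R^2$. A *wave* is the cosine or sine of $\sum_{i\in S}\gamma_i\cdot X_i$, where $|S|=2t$ and $\gamma_i\in\{-d,\dots,d\}^2$. There are at most $2^{r+1}(2d+1)^{4t}=N^{O(1)}$ waves.

Each wave has the form $\cos(su+\phi)$, where $u=r^{-1/2}\mathrm{Re}\sum_{i\in S}\xi_iX_i$, $|\xi_i|\le1$, and
$$s=2d\sqrt r=o(\log N).$$
Apply Lemma 7 to every wave, with $u_0=\sqrt r$ and a small enough $\epsilon=N^{-O(1)}$. Let $\mathcal D$ list the resulting units, each with its images under all $K^{2t}$ rotations of the blocks in $S$. Then $|\mathcal D|=N^{O(1)}$, and the following hold for some integer $B=N^{O(1)}$.

- **(D1)** The sum of all units in $\mathcal D$ is rotation invariant.
- **(D2)** Let $F$ be a linear combination of waves with coefficients of size at most $N$. In time $N^{O(1)}$ we can compute $c_v\in[-B,B]$ such that $F+\sum_{v\in\mathcal D}c_vv$ is within $1/100$ of a constant on all states.

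Choose $M$ so that $B|\mathcal D|\le M^{1/20}$, and put $T=\lceil M^{3/4}\rceil$.

### 5.3. The Reduction

*Proof of Theorem 2.* Suppose that the sampler exists.

**The first model.** Attach $TB$ copies of each unit in $\mathcal D$. Also attach $M$ random units $\psi(20Y)$, where
$$Y=r^{-1/2}\,\mathrm{Re}\sum_i\xi_iX_i$$
and the $\xi_i$ are uniform powers of $\omega$, drawn independently for each block and unit. A state has probability proportional to $e^{G(X)}$, where $G(X)$ is the logarithm of its number of configurations plus the sum of all attached units.

Call $X$ *near-optimal* if $G(X)\ge\max G-M^{2/3}$. The other states have total probability at most $(M+1)^{rK}e^{-M^{2/3}}$. Lemma 6 turns the model into an instance of $\Gamma_0$ with $n=\Theta(M)$ and asymmetry
$$O(\sqrt r/n)=O\big(\sqrt k\,\delta^*(n)\big).$$
This is at most $\delta(n)$ for large $N$. The sampler therefore returns a near-optimal state $X^*$ with probability at least $1/2-o(1)$.

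Let $\bar G$ be $G$ with the sum of the random units replaced by its expectation. By (D1), $\bar G$ is rotation invariant. Hoeffding's inequality and a union bound give $|G-\bar G|\le M^{2/3}$ on all states, with probability $1-o(1)$. Assume both events. Then every rotation $X^\circ$ of $X^*$ satisfies
$$G(X^\circ)\ge\max G-3M^{2/3}.\tag{3}$$

**Many blocks are active.** Call block $i$ *active* if $|X^*_i|\ge1/10$. We claim that at least $r/100=kt$ blocks are active.

The units from $\mathcal D$ contribute $o(M)$ to $\bar G$, and $\mathbb EY^2=\sum_i|X_i|^2/(2r)$. If the claim fails, then $\mathbb EY^2\le1/100$ at $X^*$. Since $\psi(u)\le|u|$,
$$\bar G(X^*)\le(2+\log2+o(1))M.$$

Now consider the configuration $\sigma_a=\mathrm{sign}\,\mathrm{Re}\,\omega^{j(a)}$. It has $\mathrm{Re}\,X_i\ge1/2$ for all $i$, so $\mathbb EY^2\ge1/8$. By independence, $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality then gives $\mathbb E|Y|\ge\sqrt{\mathbb EY^2/3}>1/5$. Since $\psi(u)\ge|u|-\log2$,
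$$\max\bar G\ge(4-\log2)M.$$
As $4-\log2>2+\log2$, this contradicts near-optimality and proves the claim.

**The penalty.** Form $k$ groups of $t$ active blocks, rejecting if there are too few. Name the vertices of the graph by distinct strings in $\mathbb Z_K^t$.

We decode a state $X$ at random. To both real coordinates of each chosen $X_i$, add independent noise with density proportional to $\cos^{2d}(y/2)$ on $[-\pi,\pi]$. Then read off the index $j$ of the nearest point $\omega^jX_i^*$ in the torus $(\mathbb R/2\pi\mathbb Z)^2$. Each group yields a string. Let $F(X)$ be the expected number of pairs of groups whose strings do not name adjacent vertices. The function $F$ has three properties.

1. If $F(X)<1$ for some $X$, then the graph has a $k$-clique.
2. $F$ is a combination of waves with coefficients of size at most $k^2$. Indeed, the noise density is a trigonometric polynomial of degree $d$. So each pair of groups contributes a $[0,1]$-valued trigonometric polynomial on $2t$ blocks, of degree at most $d$ in each coordinate. Numerical integration in each block gives its coefficients to precision $N^{-O(1)}$ in time $N^{O(1)}$.
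3. If the graph has a $k$-clique, then some rotation $X^\circ$ of $X^*$ has $F(X^\circ)\le1/100$. To see this, rotate the blocks to spell the clique. The points $\omega^jX_i^*$ are at least $0.4/K$ apart. A noise coordinate exceeds $0.1/K$ in size with probability $O(\sqrt d\,e^{-K/400})=o(1/(k^2r))$. A union bound finishes the argument.

**The second model.** Take the coefficients $c_v$ from (D2). Change the multiplicity of each $v\in\mathcal D$ to $TB+\lfloor Tc_v\rfloor$, which is nonnegative, and keep everything else. Rounding contributes an error $O(|\mathcal D|\sqrt r)=o(T)$. So the new log-weight $G'$ differs from $G-TF$ by a constant, up to an error of at most $T/50$.

Lemma 6 applies as before. With probability at least $1/2-o(1)$, the sampler returns a state $X'$ that is near-optimal for $G'$. If a clique exists, then comparing $X'$ with $X^\circ$ and using (3) gives
$$TF(X')\le T/100+2T/50+4M^{2/3}\le T/10.$$

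Evaluate $F(X')$ to within $1/10$, and accept if the result is below $1/2$. This never accepts a graph without a $k$-clique. It accepts a graph with one with probability at least $1/5$. Its expected time is $N^{O(1)}$, with an exponent independent of $k$. Small $N$ are handled by brute force. Truncation and repetition now contradict the Clique hypothesis. ∎

**Remark 1.** The reduction is uniform in $k$. If $\delta/\delta^*$ is bounded below by a computable nondecreasing unbounded function, it gives a single randomized $f(k)N^{O(1)}$-time algorithm with computable $f$. For such $\delta$, the usual uniform version of the hypothesis suffices.

## 6. Related Work

The closest earlier results are the $\mathbf C^2$ sampler of Wang et al. [1] and its recent acceleration by Zou et al. [3]. Both require symmetric weights, and our Lemma 1 adapts their recursion. Exact counting with asymmetric weights was studied by Gribkoff et al. [14]. Known tractable departures from symmetry include distinct soft evidence on a unary predicate [15] and binary evidence of bounded Boolean rank [16]. Approximate symmetries have been used to build Metropolis–Hastings proposals [17] and to replace a model by a symmetrized one with bounded error [18]. We know of no earlier polynomial-time guarantee for $\mathbf C^2$ under arbitrary perturbations of size $\Theta(1/n)$.

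For dense Ising models, Jain, Koehler and Risteski [19] approximate the free energy within an additive error that is too large for sampling. Koehler, Lee and Risteski [4] sample Ising models with few outlying eigenvalues. For couplings bounded by $\lambda/n$, their bound is $n^{O(\lambda^2)}$. We borrow their spectral splitting and replace their grid by Lemmas 4 and 5. Lemmas 2 and 3 handle counting quantifiers and fixed cell sizes. The recurrences behind Lemma 5 are an elementary relative of Griffiths–Dwork reduction [11].

The lower bound draws on two familiar ideas: approximating functions by neural units through their Fourier expansions [12], and simulating interactions by hidden spins [13]. Tight lower bounds have customarily assumed the Exponential Time Hypothesis, whose refutation was reported in October 2026 (see [20]). Theorem 2 does not use it. For other running-time lower bounds from $\mathrm{FPT}\ne\mathrm W[1]$, see Molter [21].

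## 7. Conclusion and Future Work

Exact sampling for $\mathbf C^2$ with cardinality constraints remains possible in expected polynomial time under asymmetry $O(\delta^*)$. Under the Clique hypothesis, this order is optimal even for universal sentences.

The threshold concerns the fragment as a whole. Individual sentences, such as tautologies, tolerate more, and classifying sentences by their tolerance remains open. Our algorithm also has large exponents and has not been implemented. A practical sampler for $\delta=O(1/n)$ would be useful.

## Appendix A. Missing Proofs

### A.1. Proof of Lemma 3

We first bound the covariances that arise from fixing the cell sizes.

**Claim.** *For any distribution $\nu\propto e^{f\cdot x}$ on $\mathcal X_c$, the entries of its covariance matrix $C$ have absolute sum $O(n)$.*

*Proof.* For independent samples $x,x'$, we have $C=\frac12\mathbb E[(x-x')(x-x')^\top]$. Condition on $x+x'$. Each row in which the samples differ is an edge of a multigraph on $[p]$, directed from its column in $x$ to its column in $x'$. The orientation is uniform among those with equal in-degree and out-degree at every vertex.

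Encode the direction of edge $a$ by $s_a=\pm1$. For each pair $e$ of columns, let $N_e$ be the number of parallel edges and $S_e$ the sum of their signs. Parallel edges are exchangeable, so
$$\sum_{a,b}|\mathbb E\,s_as_b|\le\sum_{e,e'}|\mathbb E\,S_eS_{e'}|+2n\le p^2\,\mathbb E|S|^2+2n.$$
It remains to show that $\mathbb E|S|^2=O(n)$.

The vector $S$ ranges over the integer circulations with $|S_e|\le N_e$ and $S_e\equiv N_e\pmod2$. Its probability is proportional to $b(S)=\prod_e\binom{N_e}{(N_e+S_e)/2}$. Decompose $S$ into at most $p^2$ directed cycles that follow its signs, and replace each multiplicity $u$ by $u-2\lfloor u/4\rfloor$. The result $S'$ is feasible, with $|S'_e|\le|S_e|$ and $\|S'-S/2\|_\infty\le2p^2$. In particular, the map $S\mapsto S'$ is $O(1)$-to-one.

Raising $|S_e|$ from $s$ to $s+2\le N_e$ multiplies the binomial coefficient by
$$\frac{N_e-s}{N_e+s+2}\le\exp\Big(-\frac{(s+2)^2-s^2}{4n}\Big).$$
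Hence $b(S')\ge b(S)\exp(|S|^2/(8n)-O(1))$. Summing over $S$ gives $\mathbb E\,e^{|S|^2/(8n)}=O(1)$. ∎

Let $m$ attain $\Psi(f)$. Let $\Pr_m$ be the law under which the rows of $x$ are independent unit vectors with means given by $m$. By stationarity, $\log m-f-Am$ has entries of the form $\alpha_a+\beta_i$. It is thus orthogonal to $y=x-m$ for every $x\in\mathcal X_c$. Expanding the exponent around $m$ yields
$$Z_A(f)=e^{\Psi(f)}\,\mathbb E_m\big[\mathbf 1_{\mathcal X_c}\,e^{y^\top Ay/2}\big].\tag{4}$$

*Upper bound.* Let $A_0$ be the spectral part of $J$ with eigenvalues in $[-1/8,1/8]$, so that $A\preceq A_0$. The nuclear norm of $J-A_0$ is at most $8\|J\|_F^2$. The operator norms of the diagonal $p\times p$ blocks of $A_0$ therefore sum to at most $p\lambda+8\|J\|_F^2$. These blocks contribute $O(\lambda^2)$ to $y^\top A_0y$.

Removing them leaves a matrix $B$ with $\|B\|\le1/4$ and $\|B\|_F\le p\lambda$. We follow the proof of the Hanson–Wright inequality in [9]. Split the rows of $x$ into two random sets and apply Jensen's inequality. This gives the decoupling bound $\mathbb Ee^{y^\top By/2}\le\mathbb Ee^{2y^\top By'}$, where $y'$ is an independent copy of $y$.

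By Hoeffding's lemma, $\mathbb Ee^{z\cdot y}\le e^{|z|^2/2}$ for all $z$. So replacing $y$, and then $y'$, by standard Gaussian vectors can only increase the last expectation. With $s_i$ the eigenvalues of $B$, we obtain
$$\mathbb Ee^{y^\top By/2}\le\prod_i(1-4s_i^2)^{-1/2}=e^{O(\lambda^2)}.$$
By (4), $\log Z_A(f)\le\Psi(f)+O(\lambda^2)$.

*Lower bound.* Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ [10]. For $m'\in\mathcal M$, apply this to the matrix in which column $i$ of $m'$ is divided by $c_i$ and repeated $c_i$ times. It gives
$$\Pr\nolimits_{m'}[\mathcal X_c]\ge\frac{n!}{n^n}\prod_i\frac{c_i^{c_i}}{c_i!}\ge(n+1)^{-p}.$$
The last step holds because the middle term is the largest probability of the multinomial distribution with mean $c$.

Since $m$ lies in the relative interior of $\mathcal M$, some distribution $\nu\propto e^{f'\cdot x}$ on $\mathcal X_c$ has mean $m$. Identity (4) with $A=0$ and field $f'$, together with the last bound, gives
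$$\log\sum_{x\in\mathcal X_c}e^{f'\cdot x}\ge f'\cdot m+\mathrm{Ent}(m)-p\log(n+1).$$
So $\nu$ has entropy at least $\mathrm{Ent}(m)-p\log(n+1)$. The Gibbs variational inequality, applied to $\nu$, now gives
$$\log Z_A(f)\ge\Psi(f)-p\log(n+1)+\tfrac12\mathrm{tr}(AC).$$
The entries of $A$ are $O(\lambda^2/n)$, so the Claim bounds $|\mathrm{tr}(AC)|$ by $O(\lambda^2)$. ∎

### A.2. Proof of Lemma 4

Let $m$ attain $\Psi(f)$, and put $W=\mathrm{diag}(m)$. Let $V$ be the space of $n\times p$ matrices with zero row and column sums. Then $V^\perp$ consists of the matrices $(\alpha_a+\beta_i)$. For real $v$, consider the square linear system in $u$
$$Wu\in V,\qquad u-AWu-v\in V^\perp.\tag{5}$$

We bound its solutions. Take the inner product of the second condition with $Wu$. Using $A\preceq I/8$, $W\preceq I$ and $\sum m_{ai}=n$, we get
$$u^\top Wu\le\tfrac18u^\top Wu+\sqrt n\,\|v\|_\infty\sqrt{u^\top Wu}.$$
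Thus $|Wu|\le2\sqrt n\|v\|_\infty$. By the bound on the rows of $A$, the vector $v'=v+AWu$ satisfies $\|v'\|_\infty=O(\lambda)\|v\|_\infty$.

The matrix $Wu$ is a circulation on the complete bipartite graph between rows and columns. So every nonzero entry of $u$ lies on a simple cycle along which the signs of $u$ alternate. Such a cycle has length at most $2p$. The alternating sum of $u-v'\in V^\perp$ around it vanishes, and hence $\|u\|_\infty\le2p\|v'\|_\infty$.

It follows that (5) has a unique solution $u=\mathcal Tv$, and that $\mathcal T$ has maximum-norm operator norm at most some $\tau=O(\lambda)$, with $\tau\ge1$. The same bound holds on complex vectors.

The entrywise product $m(1+u)$ is feasible and stationary for the field $f+v$ exactly when
$$u=\mathcal T\big(v+u-\log(1+u)\big).$$
Let $\|v\|_\infty<\rho=1/(6\tau^2)$. On the complex ball $\|u\|_\infty\le1/(4\tau)$, the right side is a $1/3$-contraction, and it maps the ball to itself. Its fixed point $u(v)$ is a uniform limit of holomorphic functions of $v$, so it is holomorphic.

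For real $v$ the fixed point is real, and $m(1+u(v))$ is the maximizer by concavity. The gradient of $\Psi$ equals the maximizer, so
$$\Psi(f+v)-\Psi(f)=\int_0^1v\cdot\big(m(1+u(tv))\big)\,dt.$$
The right side is holomorphic in $v$ and has modulus at most $2n\rho\le n$. ∎

### A.3. Proof of Lemma 5

Define
$$I(k,\alpha)=\int_{\mathbb R^r}\zeta^\alpha P(\zeta)^k\,e^{-\sum_i\zeta_i^D}\,d\zeta .$$
We output $\sum_{k\le k_0}I(k,0)/k!$ for a suitable $k_0=O(M+r)$.

*Accuracy.* Restricting to $[-1,1]^r$ shows that $\mathcal I\ge e^{-M-r}$. Inside $[-2,2]^r$, truncating the exponential series at $k_0$ therefore costs at most $\mathcal I/10$. Outside this cube, the truncated series is at most $e^{|P|}$ in size, and
$$|P(\zeta)|\le2^d\|\zeta\|_\infty^d\le\tfrac12\sum_i\zeta_i^D.$$
The outside thus contributes at most
$$e^{-2^D/4}\int_{\mathbb R^r}e^{-\sum_i\zeta_i^D/4}\,d\zeta\le4^re^{-4^d}\le\mathcal I/10.$$

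*Computation.* The value $I(0,\alpha)$ is $\prod_i\frac2D\Gamma\big(\frac{\alpha_i+1}D\big)$ if all $\alpha_i$ are even, and zero otherwise. Here $\Gamma$ is the gamma function. Let $k\ge1$ and write $P=\sum_\beta P_\beta\zeta^\beta$. If all $\alpha_i<D$, use
$$I(k,\alpha)=\sum_\beta P_\beta\,I(k-1,\alpha+\beta).$$
If some $\alpha_i\ge D$, integrate by parts in $\zeta_i$:
$$D\,I(k,\alpha)=(\alpha_i-D+1)\,I(k,\alpha-De_i)+k\sum_\beta\beta_iP_\beta\,I(k-1,\alpha-De_i+\beta).$$
Both rules decrease $(k,\sum_i\alpha_i)$ lexicographically, and both preserve the bound $\sum_i\alpha_i\le(r+1)D$. The table of values therefore has at most
$$(k_0+1)\binom{(r+1)D+r}{r}=(k_0+1)\,D^{O(r)}$$
entries. The rules are linear with rational coefficients, and the recursion depth is at most the table size. So polynomially many bits of the gamma values suffice, and these can be computed in polynomial time. ∎

### A.4. Proof of Lemma 7

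Put $a=\pi/s$ and $b(y)=\psi(y+a)+\psi(y-a)-2\psi(y)$. This is the convolution of $\psi''=\mathrm{sech}^2$ with the function $\max(a-|y|,0)$. It is even, $O(1)$-Lipschitz and $O(e^{-2|y|})$. Its Fourier transform at $s$ is
$$\kappa=\frac4{s^2}\cdot\frac{\pi s}{\sinh(\pi s/2)}\ge e^{-O(s)}.$$
Consequently
$$\cos(su+\phi)=\kappa^{-1}\int_{\mathbb R}b(u-h)\cos(sh+\phi)\,dh.$$
Truncate the integral to $|h|\le u_0+O(s+\log(1/\epsilon))$ and take a Riemann sum. This gives a combination of functions $\psi(u-h)$ with error at most $\epsilon/2$. Its length and its absolute coefficient sum $\Sigma$ are $(u_0e^s/\epsilon)^{O(1)}$.

It remains to remove the shifts with $|h|>h^*$, where $h^*=u_0+1$. Since $\psi$ is even, it suffices to treat $h>h^*$. We have
$$\psi(u-h)=h-u-\log2+\log(1+yz),$$
where $y=e^{2(h^*-h)}\in(0,1)$ and $z=e^{2(u-h^*)}\le e^{-2}$.

Interpolate $y\mapsto\log(1+yz)$ at $\ell+1$ equally spaced nodes in $[1,2]$. These nodes correspond to shifts $h_j\in[h^*-1,h^*]$. At any $y\in(0,1)$, the error is at most $(2z)^{\ell+1}\le2^{-\ell}$. The Lagrange weights do not depend on $u$, and their absolute sum is at most $(4e)^\ell$. They sum to $1$, so they also reproduce the term $-u$.

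Hence $\psi(u-h)$ is within $2^{-\ell}$ of a constant plus a combination of the $\psi(u-h_j)$. Taking $\ell=O(\log(2+\Sigma/\epsilon))$ completes the proof. ∎
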